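# On the Sublevel Sets of Increasing Functionals: Are They Retracts?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $J_f$ be the composition of an increasing functional $J$ with a superposition operator, defined on a decomposable subset $X$ of $L^p$, $1\le p<\infty$, over a σ-finite non-atomic measure. We ask whether its non-empty sublevel sets are absolute retracts. They always have the extension property for finite-dimensional metric spaces. For separable $X$, they are absolute retracts if $J$ is the upper integral, and also if $J$ is strictly increasing and $J_f$ is finite and continuous. In general the answer is negative. In particular, there is an increasing, rearrangement invariant, 1-Lipschitz functional on $L^p([0,1])$ whose global minima form a contractible and locally contractible set that is not a retract of any of its neighborhoods.

**Mathematics Subject Classification (2020):** Primary 49K27, 54C55; Secondary 46E30, 54F45, 90C26.

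**Key words:** Increasing functional, decomposable set, sublevel set, absolute retract, cell-like map.

The obstacles to minimizing a functional by continuous methods are recorded in the topology of its sublevel sets. A strict local minimum that is not global is the simplest such obstacle.

Giner [8] showed that local minima of integral functionals on decomposable sets are global, and Bonanno [3] found that the integral can be replaced by any strictly increasing functional. On the topological side, Saint Raymond [10] proved that integral functionals on $L^p$ have connected sublevel sets. Bressan and Colombo [4] proved that separable decomposable subsets of $L^1$ are absolute retracts. It is therefore natural to ask whether the sublevel sets of Bonanno's functionals are absolute retracts. For instance, can one assign to each function a global minimum, continuously and in such a way that the minima stay fixed?

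We show that no obstruction exists in finite dimensions (Theorem 1). On separable decomposable sets there is no obstruction at all for integral functionals, or for finite, continuous, strictly increasing ones (Theorem 2). Our main result is that an infinite-dimensional obstruction does occur for increasing functionals. It occurs on every decomposable subset of $L^p$, for every real Carathéodory integrand whose superposition operator is not constant there (Theorem 3). On $L^p([0,1])$ it occurs even for a rearrangement invariant Lipschitz functional (Theorem 4). Thus the passage from integrals to increasing functionals changes the topology of sublevel sets, in a way that homotopy groups cannot detect.

The counterexamples use Dranishnikov's compactum [6] and an idea from Cauty's construction [5] of a non-locally convex metric linear space that is not an absolute retract. Here the ambient space is a Banach space, and the obstruction is produced by the order.

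In what follows, $(T,\mathcal F,\mu)$ is a σ-finite non-atomic measure space with $\mu(T)>0$, and $\mu_0$ is a probability measure equivalent to $\mu$. We fix a separable Banach space $E$, an exponent $1\le p<\infty$, and a non-empty set $X\subseteq L^p(T,E)$ with the norm topology. The set $X$ is *decomposable*: $1_Au+1_{T\setminus A}v\in X$ whenever $u,v\in X$ and $A\in\mathcal F$.

Let $M$ be the set of classes of measurable functions $T\to\overline{\mathbb R}$. Relations between measurable functions or sets are understood almost everywhere. Let $f:T\times E\to\overline{\mathbb R}$ be such that $f[u]:=f(\cdot,u(\cdot))$ belongs to $M$ for all $u\in X$.

DEFINITION 1 ([3]). A functional $J:M\to\overline{\mathbb R}$ is *increasing* if $\alpha\le\beta$ implies $J(\alpha)\le J(\beta)$. It is *strictly increasing* if, in addition, $J(\alpha)<J(\beta)$ whenever $\alpha\le\beta$, $\alpha\ne\beta$ and $J(\beta)\in\mathbb R$.

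The basic example is the upper integral $\int^*\alpha\,d\mu=\inf\{\int\beta\,d\mu:\beta\in L^1,\ \alpha\le\beta\}$. We write
$$J_f(u)=J(f[u]),\qquad S_c=\{u\in X:J_f(u)\le c\}\quad(c\in\mathbb R).$$

DEFINITION 2. A non-empty metric space $S$ is an *absolute retract* (AR) if every continuous map into $S$ from a closed subset $C$ of a metric space $Y$ extends continuously to $Y$. It is an *absolute neighborhood retract* (ANR) if every such map extends to a neighborhood of $C$.

We use the following standard facts (see [11, Chapter 6]).

- For separable $S$ it suffices to test separable $Y$.
- Open subsets and retracts of ANRs are ANRs, and normed spaces are ARs.
- A path connected ANR with trivial homotopy groups is an AR.
- A metric space $S$ is an ANR if some homotopy $H:S\times[0,1]\to S$ starts at the identity and maps $S\times(0,1]$ into a subspace that is an ANR.

Dimension means covering dimension, and a *compactum* is a compact metric space. The open $r$-neighborhood of a point or set $A$ is denoted by $B(A,r)$, and the standard normal distribution function by $\Phi$.

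Our first lemma supplies the random variables used in all the constructions.

LEMMA 1. *Let $\nu_1,\nu_2,\dots$ be probability measures on $\mathcal F$, absolutely continuous with respect to $\mu$. There are measurable functions $\xi_n:T\to\mathbb R$ such that, for each $j$, the variables $\xi_n$, $n\ge j$, are independent and standard normal under $\nu_j$.*

*Proof.* The $\nu_j$ are non-atomic. By Lyapunov's convexity theorem, choose successively measurable $r_k:T\to\{0,1\}$ so that $\{r_k=1\}$ halves each set $\{r_1=a_1,\dots,r_{k-1}=a_{k-1}\}$ with respect to each of $\nu_1,\dots,\nu_k$. Under $\nu_j$, the variables $r_k$, $k\ge j$, are independent fair bits. Let $\gamma$ be a real Borel function that transforms a sequence of independent fair bits into a standard normal variable, and put $\xi_n=\gamma\big((r_{2^n(2l-1)})_{l\ge1}\big)$. □

In particular, we can fix a measurable $\theta:T\to(0,1)$ that is uniformly distributed under $\mu_0$. We begin with the positive results.

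THEOREM 1. *Let $J$ be increasing and $S_c\neq\emptyset$. Let $C$ be a closed subset of a metric space $Y$ with $\dim(Y\setminus C)<\infty$. Then every continuous map $\varphi:C\to S_c$ extends to a continuous map $Y\to S_c$. In particular, $S_c$ is path connected and all its homotopy groups are trivial.*

*Proof.* We may assume $\emptyset\ne C\ne Y$. Following Dugundji [7], cover $Y\setminus C$ by the balls $B(y,\frac12d(y,C))$, $y\notin C$. Take a locally finite open refinement $\{U_i\}$ and a subordinate partition of unity $\{\lambda_i\}$. If $U_i\subseteq B(y_i,\frac12d(y_i,C))$, choose $b_i\in C$ with $d(y_i,b_i)\le\frac32d(y_i,C)$, and put $u_i=\varphi(b_i)$. For $y\in U_i$ and $b\in C$ we have $d(b,b_i)\le5d(b,y)$. Hence
$$\max\{\|u_i-\varphi(b)\|_p:\lambda_i(y)>0\}\longrightarrow0\quad\text{as }y\to b\in C,\ y\notin C.\tag{1}$$
With $n=\dim(Y\setminus C)$, we can arrange that no point lies in more than $n+1$ of the $U_i$.

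Order the indices linearly. Given $y\notin C$ and $t\in T$, call $i$ admissible if
$$\lambda_i(y)\ge\theta(t)\max_j\lambda_j(y).$$
Let $i(y,t)$ be the first index that minimizes $f(t,u_i(t))$ among the admissible ones, and put $\varphi(y)(t)=u_{i(y,t)}(t)$. By decomposability, $\varphi(y)\in X$. An index $j$ maximizing $\lambda_j(y)$ is admissible for every $t$. Thus $f[\varphi(y)]\le f[u_j]$, and $\varphi(y)\in S_c$.

Only finitely many $\lambda_i$ are non-zero near a given $y\notin C$. For almost every $t$, none of their admissibility inequalities is an equality at $y$, so $i(y',t)=i(y,t)$ for $y'$ close to $y$. Dominated convergence gives continuity at $y$. Continuity at $b\in C$ follows from (1) and
$$\|\varphi(y)-\varphi(b)\|_p^p\le(n+1)\max\{\|u_i-\varphi(b)\|_p^p:\lambda_i(y)>0\}.\qquad\square$$

The factor $n+1$ in the last estimate is the only reason for the restriction on dimension. In two cases that restriction can be removed.

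THEOREM 2. *Let $X$ be separable, and assume one of the following:*

(i) *$J$ is the upper integral;*

(ii) *$J$ is strictly increasing, and $J_f$ is real-valued and continuous on $X$.*

*Then every non-empty $S_c$ is an AR.*

*Proof.* (i) We follow the extension scheme of [4], with Lemma 1 providing the partitions of $T$. Let $C$ be a non-empty proper closed subset of a separable metric space $Y$, and let $\varphi:C\to S_c$ be continuous. Choose $\lambda_i$ and $u_i$ satisfying (1) as before, now indexed by positive integers and with no bound on the order of the cover.

There are $\beta_i\in L^1$ with $f[u_i]\le\beta_i$ and $\int\beta_i\,d\mu\le c$, because either $f[u_i]$ is integrable or its upper integral is $-\infty$. Put $\nu_1=\mu_0$. Normalize the non-zero measures among
$$\beta_i^+\mu,\qquad\beta_i^-\mu,\qquad\|u_i(\cdot)-u_j(\cdot)\|_E^p\,\mu,$$
include them in a sequence $\nu_1,\nu_2,\dots$, and apply Lemma 1.

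By local finiteness there is a continuous $\kappa:Y\setminus C\to[1,\infty)$ such that, whenever $\lambda_i(y)\lambda_j(y)>0$, the measures attached to $i,j$ occur among the $\nu_l$ with $l\le\kappa(y)$. Write $\kappa(y)=n+s$, with $n$ an integer and $0\le s<1$, and put
$$\theta_y=\Phi\big(\sqrt{1-s}\,\xi_n+\sqrt s\,\xi_{n+1}\big).$$
Then $\theta_y(t)$ is continuous in $y$, and $\theta_y$ is uniformly distributed under each $\nu_l$ with $l\le\kappa(y)$. Define
$$T_i(y)=\Big\{\sum_{j<i}\lambda_j(y)<\theta_y\le\sum_{j\le i}\lambda_j(y)\Big\},\qquad\varphi(y)=\sum_i1_{T_i(y)}u_i\in X.$$
As in Theorem 1, $\varphi$ is continuous on $Y\setminus C$. Moreover,
$$J_f(\varphi(y))\le\sum_i\int_{T_i(y)}\beta_i\,d\mu=\sum_i\lambda_i(y)\int_T\beta_i\,d\mu\le c.$$
If $\lambda_j(y)>0$, then $\|\varphi(y)-u_j\|_p^p=\sum_i\lambda_i(y)\|u_i-u_j\|_p^p$. Together with (1), this gives continuity at the points of $C$ and proves (i). Taking $f=0$, we recover the fact that non-empty separable decomposable sets are ARs.

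(ii) Suppose first that $c=\min J_f$. By [3, Theorem 1], a global minimum $u$ satisfies $f[u]\le f[w]$ for every $w\in X$. So $S_c=\{w\in X:f[w]=f[u]\}$, which is decomposable and hence an AR.

Otherwise, fix $v\in X$ with $J_f(v)<c$ and put $D(u)=\{f[v]<f[u]\}$. This set has positive measure whenever $J_f(u)=c$. We claim that
$$u_n\to u\text{ in }X\quad\Longrightarrow\quad\mu_0(D(u)\setminus D(u_n))\to0.\tag{2}$$

If not, pass to a subsequence for which $\sum\|u_n-u\|_p^p<\infty$ and the sets $D_n=D(u)\setminus D(u_n)$ satisfy $\mu_0(D_n)\ge\eta>0$. Then $D_\infty=\limsup D_n$ has measure at least $\eta$. Choose $m_n\ge n$ so that $D_n\cup\dots\cup D_{m_n}$ covers $D_\infty$ up to measure $2^{-n-1}\eta$. Some set $D'\subseteq D_\infty$ of positive measure is covered by all these finite unions.

Let $w_n=u$ outside $D'$. For $t\in D'$, let $w_n(t)=u_k(t)$, where $k$ is the first index in $[n,m_n]$ with $t\in D_k$. Then $w_n\in X$ and $w_n\to u$. For $w=1_{D'}v+1_{T\setminus D'}u$ we have $f[w_n]\le f[w]$, and so
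$$J_f(w_n)\le J_f(w)<J_f(u).$$
This contradicts continuity and proves (2).

By (2), the multifunction $u\mapsto\{1_A:A\subseteq D(u)\}$ from $S_c$ to $L^1(\mu_0)$ is lower semicontinuous. Its values are non-empty, closed and decomposable. These properties persist if the value at one point $u_0$ is replaced by $\{1_{D(u_0)}\}$. On a separable metric space, every multifunction with these properties has a continuous selection, by the selection theorem of [4]. The Lindelöf property now gives continuous selections $u\mapsto1_{A_n(u)}$, $n\ge1$, such that each $u$ with $J_f(u)=c$ has $\mu_0(A_n(u))>0$ for some $n$.

For $A\in\mathcal F$ and $r\in[0,1]$, let $A\langle r\rangle=A\cap\{\theta\le a\}$, where $a$ is chosen so that this set has measure $r\mu_0(A)$. Since the sets $\{\theta\le a\}$ are nested,
$$\mu_0(A\langle r\rangle\,\triangle\,A'\langle r'\rangle)\le2\mu_0(A\triangle A')+|r\mu_0(A)-r'\mu_0(A')|.$$
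Hence $A(u,s)=\bigcup_nA_n(u)\langle2^{-n}s\rangle$ depends continuously, in measure, on $(u,s)\in S_c\times[0,1]$. The homotopy
$$H(u,s)=1_{A(u,s)}v+1_{T\setminus A(u,s)}u$$
starts at the identity. As $J$ is strictly increasing, it maps $S_c\times(0,1]$ into $\{J_f<c\}$. This set is open in the AR $X$, so it is an ANR. Therefore $S_c$ is an ANR, and by Theorem 1 it is an AR. □

We now prepare the counterexamples. A non-empty compact subset of a Euclidean space is *cell-like* if it is contractible in each of its neighborhoods. A continuous surjection is *cell-like* if its fibers are.

Dranishnikov [6] constructed an infinite-dimensional compactum $K$ of integral cohomological dimension three. By the Edwards–Walsh theorem [12], there is a cell-like map
$$\pi:Z\to K,\qquad Z\subseteq\mathbb R^7\text{ compact},\quad\dim Z\le3.$$
We fix these objects, and a metric $d$ on $K$.

A compactum has dimension at most three if and only if every continuous map from it to $\mathbb R^4$ is a uniform limit of continuous maps without zeros [9, Chapter VI]. After rescaling, we can therefore fix a continuous $g:K\to\mathbb R^4$ such that
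$$\text{every continuous }h:K\to\mathbb R^4\text{ with }|h-g|<2\text{ has a zero.}\tag{3}$$

The next lemma is a known approximation property of cell-like relations (see [1]). We include the short argument.

LEMMA 2. *Let $Y$ be a finite-dimensional compactum, and let $\Gamma$ be a multifunction from $Y$ to $\mathbb R^q$ with compact graph and cell-like values. Every open set $O\subseteq Y\times\mathbb R^q$ containing the graph of $\Gamma$ contains the graph of a continuous map $Y\to\mathbb R^q$.*

*Proof.* Put $\Gamma_r(y)=B\big(\Gamma(B(y,r)),r\big)$. We first show that for each $r>0$ there is $s\in(0,r)$ such that $\Gamma_s(y)$ is contractible in $\Gamma_r(y)$ for all $y$.

Given $y_0$, the set $\Gamma(y_0)$ is contractible in the open set $W=B(\Gamma(y_0),r)$. By Tietze's theorem, so is some neighborhood $W'$ of $\Gamma(y_0)$. Choose $s_0\in(0,r)$ with $\Gamma_{2s_0}(y_0)\subseteq W'$. For $y\in B(y_0,s_0)$ we have $\Gamma_{s_0}(y)\subseteq W'$ and $W\subseteq\Gamma_r(y)$. Compactness of $Y$ gives the assertion.

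Let $n=\dim Y$. Choose $r_n>\dots>r_0>0$ so that, for all $y$, we have $\{y\}\times\Gamma_{2r_n}(y)\subseteq O$ and $\Gamma_{2r_{j-1}}(y)$ is contractible in $\Gamma_{r_j}(y)$ for $1\le j\le n$. Take a finite open cover of $Y$ of mesh less than $r_0$ whose nerve has dimension at most $n$. For each simplex $\sigma$ of the nerve, choose a point $y_\sigma$ common to the corresponding open sets.

By induction on $j$, map the nerve to $\mathbb R^q$ so that each $j$-simplex $\sigma$ goes into $\Gamma_{r_j}(y_\sigma)$. This is possible because, for $j\ge1$, its boundary has already been mapped into $\Gamma_{2r_{j-1}}(y_\sigma)$. Composing with a canonical map of $Y$ into the nerve, we obtain a map that sends each $y$ into $\Gamma_{2r_n}(y)$. □

For a compactum $Q$, let $\mathcal P(Q)$ be the space of probability measures on $Q$ with the Kantorovich distance, also denoted by $d$. Let $\mathcal P_n(Q)$ be the compact subset of measures supported on at most $n$ points. We identify $Q$ with $\mathcal P_1(Q)$.

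LEMMA 3. *Each $\mathcal P_n(K)$ is the image of a compact subset of a Euclidean space under a cell-like map.*

*Proof.* Let $Q$ be a closed cube containing $Z$ in its interior. Polynomials of degree less than $2n$ interpolate arbitrary data at $2n$ points. So the corresponding moments embed $\mathcal P_n(Q)$ in a Euclidean space.

The map $\pi_*:\mathcal P_n(Z)\to\mathcal P_n(K)$ is a continuous surjection. Consider $\sum\lambda_i\delta_{x_i}\in\mathcal P_n(K)$, with distinct $x_i$ and positive $\lambda_i$. Let $C_i^r$ be the closed $r$-neighborhood of $\pi^{-1}(x_i)$. For small $r\ge0$, these sets are disjoint and lie in $Q$, and
$$W_r=\{\rho\in\mathcal P_n(Q):\rho(C_i^r)=\lambda_i\text{ for all }i\}$$
is compact. The fiber of $\pi_*$ is $W_0=\bigcap_{r>0}W_r$, so each of its neighborhoods contains some $W_r$ with $r>0$. Contract each $C_i^0$ to a point within $C_i^r$, and push measures forward along these contractions. This contracts $W_0$ within $W_r$. □

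Extend $g$ to $\mathcal P(K)$ by $g(\rho)=\int g\,d\rho$. Put
$$N_0=1,\qquad N_k=2^{k+2}\ \ (k\ge1),\qquad L_k=\mathcal P_{N_k}(K).$$

DEFINITION 3. A set $\mathcal B\subseteq\mathcal P(K)$ is *thin* if, for every finite-dimensional compactum $Y$ and every continuous $\varphi:Y\to\mathcal B$, there is a continuous $h:Y\to\mathbb R^4\setminus\{0\}$ with $|h-g\circ\varphi|<1$.

The idea of passing to finite combinations of points of $K$, and of enlarging a neighborhood by induction on their length, comes from [5].

LEMMA 4. *There are positive numbers $\varepsilon_0>\varepsilon_1>\cdots$, tending to zero, such that*

(a) *$|g(x)-g(x')|<1$ whenever $x,x'\in K$ and $d(x,x')\le5\varepsilon_0$;*

(b) *for every $n$, the set $\{\rho\in L_n:d(\rho,L_k)\le2\varepsilon_k\text{ for }0\le k<n\}$ is thin.*

*Proof.* Let $\chi:Z'\to L_k$ be cell-like, with $Z'\subseteq\mathbb R^q$ compact, and let $\mathcal B\subseteq L_k$ be compact. Suppose that there is a continuous $h_0:\chi^{-1}(\mathcal B)\to\mathbb R^4\setminus\{0\}$ with $|h_0-g\circ\chi|<1$. We claim that $\mathcal B$ has a thin neighborhood in $L_k$.

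Extend $h_0$ to a continuous map $\mathbb R^q\to\mathbb R^4$, and consider the open set
$$O=\{(\rho,z)\in L_k\times\mathbb R^q:h_0(z)\ne0,\ |h_0(z)-g(\rho)|<1\}.$$
The set $U=\{\rho\in L_k:\{\rho\}\times\chi^{-1}(\rho)\subseteq O\}$ contains $\mathcal B$, and it is open in $L_k$ because $Z'$ is compact. Let $\varphi:Y\to U$ be continuous, with $Y$ a finite-dimensional compactum. Lemma 2, applied to $\chi^{-1}\circ\varphi$, gives a continuous $\zeta:Y\to\mathbb R^q$ with $(\varphi(y),\zeta(y))\in O$ for all $y$. The map $h=h_0\circ\zeta$ is as required in Definition 3. So $U$ is thin.

Since $\dim Z\le3$, the claim applies to $\chi=\pi$ and $\mathcal B=L_0=K$. Thus $K$ is thin. The claim also applies to every compact thin $\mathcal B\subseteq L_k$: take $\chi$ from Lemma 3, and use Definition 3 with $Y=\chi^{-1}(\mathcal B)$.

Starting from $\mathcal B_0=K$, we can therefore choose $\varepsilon_0,\varepsilon_1,\dots$ successively so that every compact set
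$$\mathcal B_{k+1}=\{\rho\in L_{k+1}:d(\rho,\mathcal B_k)\le4\varepsilon_k\}$$
is thin. Each $\varepsilon_k$ may be taken as small as we wish, so we can also secure (a) and $\varepsilon_k\downarrow0$.

Let $\rho$ belong to the set in (b), and let $\rho_k$ be a point of $L_k$ nearest to $\rho$. Then $\rho_0\in\mathcal B_0$, $\rho_n=\rho$, and $d(\rho_k,\rho_{k+1})\le4\varepsilon_k$ for $k<n$. By induction, $\rho\in\mathcal B_n$. □

We fix this sequence. A subset of $K$ is called *$\varepsilon$-separated* if its distinct points are at distance at least $\varepsilon$. The following criterion will be applied with $F(w)$ the set of parameters $x\in K$ that witness the minimality of $w$.

LEMMA 5. *Let $V$ be an open subset of a metric space $S$, and let $e:K\to V$ be continuous. Let $F$ be a multifunction from $V$ to $K$, with non-empty values and with graph closed in $V\times K$. Assume that*

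(a) *$F(e(x))=\{x\}$ for all $x\in K$;*

(b) *for all $w\in V$ and $k\ge1$, each $\varepsilon_k$-separated subset of $F(w)$ has at most $N_k$ points.*

*Then $S$ is not an ANR.*

*Proof.* Suppose that $S$ is an ANR. Embed $K$ in $[0,1]^{\mathbb N}$, keeping the metric $d$ on $K$. Extend $e$ to a continuous map from a neighborhood of $K$ into $V$. Let $s_j$ replace all coordinates after the $j$-th by zero. For large $j$, the map $e$ is defined on $s_j(K)$ and
$$F(e(s_j(x)))\subseteq B(x,\varepsilon_0)\quad\text{for all }x\in K.\tag{4}$$
Indeed, otherwise compactness and the closedness of the graph would give $x'\in F(e(x))$ with $d(x,x')\ge\varepsilon_0$, contrary to (a).

Fix such a $j\ge1$, and put $s=s_j$, $Y=s(K)$ and $G=F\circ e|_Y$. Then $\dim Y\le j$, and $G$ is upper semicontinuous. Choose $n$ with $N_n\ge j+1$. The open sets
$$O_z=\{y\in Y:G(y)\subseteq B(G(z),\varepsilon_n)\},\qquad z\in Y,$$
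cover $Y$. Take a finite cover of $Y$ by non-empty open sets $U_i$, with no point in more than $j+1$ of them. Choose it so fine that, for each $y$, the union of the $U_i$ containing $y$ lies in some $O_z$. Pick $x_i\in G(U_i)$ and a subordinate partition of unity $\{\lambda_i\}$. This gives a continuous map
$$\varphi:Y\to L_n,\qquad\varphi(y)=\sum_i\lambda_i(y)\delta_{x_i}.$$

Let $y=s(x)$, and choose $z=s(x')$ so that $O_z$ contains every $U_i$ containing $y$. By (4),
$$G(y)\cup\operatorname{supp}\varphi(y)\subseteq B(G(z),\varepsilon_n)\subseteq B(x',2\varepsilon_0).\tag{5}$$
In particular, $d(\varphi(y),L_0)\le2\varepsilon_0$. For $1\le k<n$, take a maximal $\varepsilon_k$-separated subset of $G(z)$. It has at most $N_k$ points, and by (5) every atom of $\varphi(y)$ is within $2\varepsilon_k$ of one of them. Hence $d(\varphi(y),L_k)\le2\varepsilon_k$. By Lemma 4(b), there is a continuous $h:Y\to\mathbb R^4\setminus\{0\}$ with $|h-g\circ\varphi|<1$.

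On the other hand, $G(y)\ne\emptyset$, so (4) and (5) give $d(x,x')<3\varepsilon_0$. Thus $\operatorname{supp}\varphi(s(x))\subseteq B(x,5\varepsilon_0)$, and Lemma 4(a) yields $|g(\varphi(s(x)))-g(x)|<1$. Consequently $h\circ s$ has no zero and satisfies $|h\circ s-g|<2$ on $K$. This contradicts (3). □

For each $k\ge1$, fix a finite continuous partition of unity $\{\psi_j\}_{j\in I_k}$ on $K$ whose supports have diameter less than $\varepsilon_k$. We take the $I_k$ to be pairwise disjoint sets of positive integers. Note that
$$\text{if }j\in I_k,\text{ then }\psi_j\text{ is non-zero at no more than one point of an }\varepsilon_k\text{-separated set.}\tag{6}$$

LEMMA 6. *Let $\nu$ be a probability measure absolutely continuous with respect to $\mu$. There are sets $A_x\in\mathcal F$, $x\in K$, such that*

(a) *$x\mapsto1_{A_x}$ is continuous from $K$ to $L^1(\nu)$;*

(b) *$\nu(A_x)=\frac12$, and $\nu(A_x\setminus A_y)>0$ for $x\ne y$;*

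(c) *$\nu\big(\bigcap_{x\in D}A_x\big)\le2^{-|D|/2^k}$ for every $k\ge1$ and every $\varepsilon_k$-separated $D\subseteq K$.*

*Proof.* By Lemma 1, take independent standard normal variables $\xi_j$ under $\nu$. Put $p_k=2^{-1/2^k}$ and
$$A_{k,x}=\Big\{\Phi\Big(\sum_{j\in I_k}\sqrt{\psi_j(x)}\,\xi_j\Big)\le p_k\Big\},\qquad A_x=\bigcap_{k\ge1}A_{k,x}.$$
The inner sum is standard normal. So $\nu(A_{k,x})=p_k$, and $A_{k,x}$ depends continuously on $x$ in measure. Since $\sum(1-p_k)<\infty$, (a) follows.

If $D$ is $\varepsilon_k$-separated, the events $A_{k,x}$, $x\in D$, are independent by (6). This gives (c).

Different values of $k$ involve disjoint sets of variables, so $\nu(A_x)=\prod p_k=\frac12$. If $x\ne y$, choose $k$ with $d(x,y)\ge\varepsilon_k$. Then
$$\nu(A_x\cap A_y)=\prod_l\nu(A_{l,x}\cap A_{l,y})\le p_k/2<\tfrac12,$$
which proves (b). □

We can now prove the main result.

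THEOREM 3. *Let $f:T\times E\to\mathbb R$ be measurable in the first variable and continuous in the second. Assume that $f[u]\ne f[v]$ for some $u,v\in X$. Then there is a non-empty closed subset $S$ of $X$ which is not an ANR and has the following properties:*

(i) *$S$ is the set of global minima of $J_f$, for an increasing $J:M\to[0,1]$ such that $J_f$ is continuous;*

(ii) *$S$ is a sublevel set of $J'_f$, for a bounded strictly increasing $J':M\to\mathbb R$ such that $J'_f$ is lower semicontinuous.*

*Proof.* After interchanging $u$ and $v$ if necessary, choose $T_0\subseteq\{f[u]<f[v]\}$ with $0<\mu(T_0)<\infty$. Let $\nu$ be the normalized restriction of $\mu$ to $T_0$, and take sets $A_x\subseteq T_0$ as in Lemma 6. Define
$$J_x(\alpha)=\int_{T_0\setminus A_x}\min\{1,(\alpha-f[u])^+\}\,d\nu,\qquad J(\alpha)=\min_{x\in K}J_x(\alpha).$$
The minimum is attained by Lemma 6(a), and $J$ is increasing. If $w_n\to w$ in $X$, then $f[w_n]\to f[w]$ in $\mu_0$-measure, and hence in $\nu$-measure. So $(w,x)\mapsto J_x(f[w])$ is continuous on $X\times K$. Since $K$ is compact, $J_f$ is continuous.

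Put $S=\{J_f=0\}$ and $R(w)=T_0\cap\{f[w]>f[u]\}$. For $w\in S$, let
$$F(w)=\{x\in K:J_x(f[w])=0\}=\{x\in K:R(w)\subseteq A_x\}.$$
This multifunction has non-empty values and closed graph. By Fatou's lemma, $w\mapsto\nu(R(w))$ is lower semicontinuous. Therefore
$$V=\{w\in S:\nu(R(w))>\tfrac14\}$$
is open in $S$.

The map $e(x)=1_{A_x}v+1_{T\setminus A_x}u$ is continuous from $K$ to $X$, and $R(e(x))=A_x$. By Lemma 6(b), $e(x)\in V$ and $F(e(x))=\{x\}$. If $w\in V$ and $D\subseteq F(w)$ is $\varepsilon_k$-separated, Lemma 6(c) gives
$$\tfrac14<\nu(R(w))\le2^{-|D|/2^k}.$$
So $|D|<2^{k+1}\le N_k$. By Lemma 5, $S$ is not an ANR, and (i) is proved.

For (ii), put
$$J'(\alpha)=\int_T\arctan\alpha\,d\mu_0+\begin{cases}0&\text{if }J(\alpha)=0,\\4&\text{if }J(\alpha)>0.\end{cases}$$
The first term is strictly increasing and the second is increasing. The functional $J'_f$ is lower semicontinuous because $\{J_f>0\}$ is open. The integral has absolute value less than $2$, so $\{J'_f\le2\}=S$. □

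The functional just constructed depends on a special family of subsets of $T$. By contrast, all the examples in [3] are *rearrangement invariant*: $J(\alpha)$ depends only on the distribution of $\alpha$. This symmetry does not remove the obstruction.

THEOREM 4. *Let $T=[0,1]$ with Lebesgue measure, and let $1\le p<\infty$. There is an increasing, rearrangement invariant $J:M\to[0,1]$ which is 1-Lipschitz on $L^p([0,1])$ and whose set $S$ of global minima in $L^p([0,1])$ is non-empty and is not an ANR. In particular, $S$ is not a retract of any of its neighborhoods.*

*Proof.* For $x\in K$, define a non-increasing function $a_x\ge0$ on $(0,1]$ by
$$a_x^p=\sum_{k\ge1}2^{-k}\sum_{j\in I_k}\psi_j(x)\,2^j\,1_{(0,2^{-j}]}.$$
Then $\|a_x\|_p=1$. The series converges in $L^1$ uniformly in $x$, and $|a-b|^p\le|a^p-b^p|$ for $a,b\ge0$. So $x\mapsto a_x$ is continuous into $L^p$. It is injective, because the jumps of $a_x^p$ determine all the numbers $\psi_j(x)$.

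For $\alpha\in M$, let $\alpha^\sharp$ be the non-increasing rearrangement of $\max\{-\alpha,0\}$, and put
$$J(\alpha)=\min_{x\in K}\|(a_x-\alpha^\sharp)^+\|_p.$$
If $\alpha\le\beta$, then $\alpha^\sharp\ge\beta^\sharp$, so $J$ is increasing. It is rearrangement invariant and takes values in $[0,1]$. It is 1-Lipschitz on $L^p$, since monotone rearrangement does not increase $L^p$-distances.

Let $S=\{w\in L^p:J(w)=0\}$, and put
$$V=\{w\in S:\|w\|_p^p<2\},\qquad e(x)=-a_x,\qquad F(w)=\{y\in K:a_y\le w^\sharp\}.$$
Then $e$ maps $K$ continuously into $V$, and $F$ has non-empty values and closed graph on $V$. Since all the $a_x$ have norm one, $a_y\le a_x$ implies $a_y=a_x$. Hence $F(e(x))=\{x\}$.

Let $w\in V$, and let $D\subseteq F(w)$ be $\varepsilon_k$-separated. By (6), for each $j\in I_k$,
$$(w^\sharp)^p\ge2^{-k}\,2^j\sum_{y\in D}\psi_j(y)\quad\text{on }(2^{-j-1},2^{-j}].$$
These intervals are disjoint. Integrating and summing over $j\in I_k$, we get
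$$2>\|w\|_p^p\ge\|w^\sharp\|_p^p\ge2^{-k-1}|D|.$$
Thus $|D|<N_k$, and Lemma 5 applies. □

REMARK 1. The setting of [10] corresponds to the upper integral on the decomposable set $X=\{u\in L^p(T,E):f[u]\in L^1\}$. There, Theorem 1 strengthens connectedness to the extension property in every finite dimension. If $X$ is separable, Theorem 2 strengthens it to the AR property. Neither result requires any continuity of $f$.

REMARK 2. Theorem 3 shows that the dimension hypothesis in Theorem 1 is necessary. It also shows that, in Theorem 2(ii), "strictly increasing" cannot be weakened to "increasing", nor "continuous" to "lower semicontinuous".

REMARK 3. In the proof of Theorem 3, take $X=L^2([0,1])$, $f(t,z)=|z|$, $u=0$, $v=1$ and $T_0=[0,1]$. Then
$$S=\bigcup_{x\in K}\{w\in L^2:w=0\text{ outside }A_x\}.$$
So the union of the ranges of a strongly compact family of commuting orthogonal projections in Hilbert space need not be a neighborhood retract.

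REMARK 4. The set $S$ of Theorem 4 is contractible and locally contractible. Given $w_0\in S$, move $w\in S$ along a segment to $\min\{w,w_0\}$, and then along a segment to $w_0$. This path stays in $S$, depends continuously on $w$, and never increases the distance from $w_0$.

Moreover, $S$ is a topological semilattice under the operation $\min$. A locally path connected metrizable topological semilattice is an ANR when its topology has a base of subsemilattices (see [2, Proposition 1]). Theorem 4 shows that this last hypothesis cannot be omitted, even for closed subsemilattices of $L^2$.

REMARK 5. Theorem 4 has no analogue for $p=\infty$. If $S$ is a non-empty closed sublevel set of an increasing functional on $L^\infty$, then $w\mapsto w-\operatorname{dist}(w,S)\,1_T$ retracts $L^\infty$ onto $S$.
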